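# A CUBE ROOT LAW FOR ACTIVE SET IDENTIFICATION IN POLYHEDRAL PROJECTION WITH RANDOM BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bound is established for the number of constraints that a dual method misidentifies when it projects a point onto a polyhedron. The constraint matrix $A$, the point, and the equations are arbitrary, while the right sides of the $N$ inequalities are independent with densities at most $\phi$. With probability at least $1-\delta$, every set of inequalities that yields the optimal value to within $G$ contains all but $O((\phi^2(1+\|A\|^2)N^2G)^{1/3}+\log(1/\delta))$ of the active constraints. No complementarity margin or error bound constant appears. Suppose in addition that $\phi$ and $\|A\|$ are bounded, and that the optimal value and the squared norm of a dual solution are $O(N)$. Then $k$ iterations of SpaRSA misidentify $O(Nk^{-1/3}+\log(1/\delta))$ constraints. The same quantity bounds the number of Cholesky modifications in each later cycle of the dual active set strategy. The additional conditions are verified for normalized banded polytopes with randomly relaxed bounds. Acceleration improves the exponent to $2/3$. Under the general conditions, $1/3$ is shown to be optimal for SpaRSA with fixed parameters, and $2/3$ for deterministic methods that stay in the span of the dual gradients.

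**Key words.** polyhedral projection, active set identification, SpaRSA, dual active set algorithm, smoothed analysis, Cholesky modification

**AMS subject classifications.** 90C06, 90C20, 90C25, 65Y20

## 1. Introduction

We study how well the early iterates of a dual method predict the constraints that are active at the projection of a point $y\in\mathbb R^n$ onto a polyhedron. The projection $x^*$ solves

$$\min\left\{\tfrac12\|y-x\|^2:x\in\Omega\right\},\qquad \Omega=\{x: l\le Ax\le u,\ \ \mathrm{lo}\le x\le \mathrm{hi}\}.\tag{1.1}$$

Here $A\in\mathbb R^{m\times n}$ is nonzero, $l$ and $u$ are finite, and entries of lo and hi may be infinite. Some rows may be designated as equations, with $l_i=u_i$. When $\Omega$ is nonempty, the optimal value $L^*$ is the maximum of the dual function $L=f+\psi$, where

$$f(\lambda)=\min_{\mathrm{lo}\le x\le\mathrm{hi}}\left\{\tfrac12\|y-x\|^2-\lambda^{\mathsf T}Ax\right\},\qquad \psi(\lambda)=\sum_{i=1}^m\min\{l_i\lambda_i,u_i\lambda_i\}.\tag{1.2}$$

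The minimizer $x(\lambda)$ in (1.2) is the projection of $y+A^{\mathsf T}\lambda$ onto the box. The function $f$ is concave, and $\nabla f(\lambda)=-Ax(\lambda)$ has Lipschitz constant $K=\|A\|^2$.

Let $\mathcal A$ be the set of inequalities active at $x^*$. Each $\lambda$ gives a prediction $\mathcal W(\lambda)$ of $\mathcal A$, its *working set*. This set contains the lower side of inequality row $i$ if $\lambda_i>0$, the upper side if $\lambda_i<0$, and every bound on $x$ that $x(\lambda)$ attains.

The dual active set strategy (DASS) of Hager and Zhang [13] uses sparse reconstruction by separable approximation (SpaRSA) [22] to obtain such a prediction. The dual active set algorithm (DASA) then corrects it, at the price of a modification of a sparse Cholesky factor [8, 9] for each constraint that changes status. In the experiments of [13], SpaRSA always took fewer than 10 iterations, on problems with up to 224,125 variables. Even so, it shortened the run on about three quarters of them. The identification result in that paper, [13, Prop. 3.5], applies only near the solution set. This suggests the question addressed here: *how many constraints are still misidentified after $k$ iterations, when $k$ does not grow with the size of the problem?*

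Existing theory concerns the time at which the last error disappears. Finite identification is classical [6, 14]. Iteration bounds are given by Liang, Fadili, and Peyré [16] and by Nutini, Schmidt, and Hare [19]. Díaz, Izquierdo Lehmann, Lu, and Yang [10] recently obtained such bounds without strict complementarity. These bounds depend on the smallest nonzero slack or multiplier, which typically tends to zero as the problem grows.

Safe screening [17] gives partial information earlier, by enclosing the solution in a ball of radius $\sqrt{2G}$, where $G$ is the duality gap. If $N$ slacks are spread with density $\phi$, a ball test leaves on the order of $\phi N\sqrt G$ constraints undecided. This says nothing after a fixed number of iterations, when $G$ is typically proportional to $N$.

Some hypothesis on the bounds is necessary. If $y=0$ and the constraints are $x_j\ge t$ with $t>0$ tiny, then the empty working set is nearly optimal and misses every active constraint. We write the $N$ finite inequalities of (1.1), other than the equations, as

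$$c_p^{\mathsf T}x\ge d_p,\qquad p\in\mathcal P,$$

and make the following assumption.

**(R)** *The matrix $A$, the point $y$, and the right sides of the equations are fixed. The $d_p$ are independent random variables with densities bounded by $\phi$.*

This covers any polyhedron whose inequalities are relaxed by independent amounts, uniform on an interval of length $1/\phi$. Random right sides were used in the analysis of the simplex method in [15], and relaxed bounds were used for active set prediction in [7]. Remark 3.1 shows how bounds $x\ge0$ can be left unperturbed. No rank condition is imposed on $A$.

Under (R) we replace the count $\phi N\sqrt G$ by its two-thirds power,

$$(\phi^2N^2G)^{1/3},\tag{1.3}$$

up to a factor depending on $\|A\|$ and the line search, and an additive term logarithmic in the failure probability. The fraction of errors is therefore governed by the gap *per constraint*, $G/N$. The estimate holds for all dual points at once. This is important because stepsizes, line searches, and switching rules all depend on the random data.

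Let $D$ be the least norm of a maximizer of $L$. We call a family of problems *well scaled* if $\phi$ and $\|A\|$ are bounded and $D^2+L^*=O(N)$. For such a family, SpaRSA misidentifies a fraction $O(k^{-1/3}+N^{-1}\log(1/\delta))$ of the constraints with probability at least $1-\delta$. Acceleration replaces $k^{-1/3}$ by $k^{-2/3}$. We prove matching lower bounds for SpaRSA with fixed parameters and for deterministic span methods. We know of no earlier bound on the fraction of misidentified constraints that is free of the dimension, the margins, and the error bound constant.

The proof deletes a whole set of constraints and conditions on the others. Conditioning arguments of this kind are standard in smoothed analysis [5, 20, 21], where they bound margins and gaps between solutions. The exponent in (1.3) also has relatives elsewhere. Aldous and Percus [2] found a cubic relation between excess cost and Hamming distance for random matching and traveling salesman problems, using the cavity method and simulation. Margin conditions convert estimation error into classification error in a similar way [3].

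Section 2 reviews SpaRSA and bounds its dual gap in terms of $D$. Section 3 proves the cube root law. Sections 4 and 5 apply it to SpaRSA and DASS. Section 6 shows that a class of sparse polytopes is well scaled, and section 7 gives the lower bounds.

**Notation.** The norm $\|\cdot\|$ is Euclidean or spectral, and $\triangle$ denotes symmetric difference. The matrix with rows $c_p^{\mathsf T}$ is $C$. Each row of $A$ or of the identity occurs in $C$ at most twice, up to sign, so

$$\|C\|\le\omega:=\sqrt{2+2\|A\|^2},\qquad 1+\|A\|\le\omega .$$

The slack vector is $s(x)=Cx-d$, and $s_{\mathcal J}(x)$ is its subvector indexed by $\mathcal J$. For $\mathcal W\subset\mathcal P$, the polyhedron $\Omega_{\mathcal W}$ is defined by the equations and the inequalities in $\mathcal W$. The projection of $y$ onto it is $x^{\mathcal W}$, and $v(\mathcal W)=\frac12\|y-x^{\mathcal W}\|^2$. Thus $v(\mathcal P)=L^*$.

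## 2. SpaRSA

This section is deterministic, and $\Omega$ is assumed nonempty. The proximal step from $\lambda$ with parameter $\alpha>0$ is

$$\lambda^+=\arg\max_{\mu}\left\{f(\lambda)+\nabla f(\lambda)^{\mathsf T}(\mu-\lambda)+\psi(\mu)-\tfrac\alpha2\|\mu-\lambda\|^2\right\}.\tag{2.1}$$

SpaRSA has parameters $\rho>1$, $\sigma\in(0,1)$, $0<\alpha_{\min}\le\alpha_{\max}$, and an integer $M\ge1$. At iteration $k$ it selects any $\alpha_0\in[\alpha_{\min},\alpha_{\max}]$. It then tries $\alpha=\alpha_0,\rho\alpha_0,\rho^2\alpha_0,\ldots$ until the step $\lambda_{k+1}=\lambda_k^+$ satisfies

$$L(\lambda_{k+1})\ge L_k^R+\tfrac{\sigma\alpha}2\|\lambda_{k+1}-\lambda_k\|^2,\qquad L_k^R=\min_{0\le j<\min(k,M)}L(\lambda_{k-j}).\tag{2.2}$$

This is the nonmonotone reference value of [11]. Let $\alpha_k$ be the accepted parameter, and put

$$e_k=L^*-L(\lambda_k),\qquad G_k=L^*-L_k^R .$$

Both $e_k$ and $e_{k+1}$ are at most $G_k$, and $G_k$ is nonincreasing.

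The objective in (2.1) is $\alpha$-strongly concave. Its value at $\mu$ is at least $L(\mu)-\frac\alpha2\|\mu-\lambda\|^2$, and its value at $\lambda^+$ is at most $L(\lambda^+)+\frac{K-\alpha}2\|\lambda^+-\lambda\|^2$. This gives the usual inequality

$$L(\mu)-L(\lambda^+)\le\tfrac\alpha2\left(\|\lambda-\mu\|^2-\|\lambda^+-\mu\|^2\right)+\tfrac{K-\alpha}2\|\lambda^+-\lambda\|^2\tag{2.3}$$

for every $\mu$. The choice $\mu=\lambda$ yields

$$L(\lambda^+)-L(\lambda)\ge(\alpha-K/2)\|\lambda^+-\lambda\|^2.\tag{2.4}$$

Hence every $\alpha\ge K$ is accepted, and $\alpha_k\le\beta:=\max\{\alpha_{\max},\rho K\}$.

An $O(1/k)$ rate for SpaRSA is proved in [12] under a bounded level set assumption. We need a constant that involves $D$ rather than the size of a level set.

**PROPOSITION 2.1.** *Let $\lambda_1=0$ and $\Gamma=1+K/(\sigma\alpha_{\min})$. Then for all $k\ge1$,*

$$G_k\le\frac Qk,\qquad Q:=\frac{\beta D^2}2+\frac{\beta M\Gamma^M}{\alpha_{\min}}\,L^*.\tag{2.5}$$

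*Proof.* Put $\gamma_k=G_k-e_{k+1}\ge0$. By (2.4) and (2.2),

$$e_{k+1}-e_k\le\tfrac K2\|\lambda_{k+1}-\lambda_k\|^2\le(\Gamma-1)\gamma_k.\tag{2.6}$$

For $j>k$ we have $\gamma_j\le G_k-e_{j+1}$, so (2.6) gives $G_k-e_j\le\Gamma(G_k-e_{j+1})$. Since $G_{k+M}=e_j$ for some $j\in[k+1,k+M]$, repeated use of this inequality yields

$$\gamma_k\le\Gamma^{M-1}(G_k-G_{k+M}).$$

We sum over $k$. Since $L(0)\ge0$, we obtain $\sum_k\gamma_k\le M\Gamma^{M-1}G_1\le M\Gamma^{M-1}L^*$.

Now let $\mu$ be the dual solution of least norm. Multiplying (2.3) by $\beta/\alpha_k\ge1$ and using (2.6) gives

$$e_{k+1}\le\tfrac\beta2\left(\|\lambda_k-\mu\|^2-\|\lambda_{k+1}-\mu\|^2\right)+\frac{\beta(\Gamma-1)}{\alpha_{\min}}\gamma_k .$$

Add $\gamma_k$ to both sides and sum over $k$. The result is

$$\sum_kG_k\le\frac{\beta D^2}2+\frac{\beta\Gamma}{\alpha_{\min}}\sum_k\gamma_k\le Q.$$

Since $G_k$ is nonincreasing, $kG_k\le Q$. ∎

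## 3. The cube root law

Suppose that a set $\mathcal J$ of constraints is deleted. The resulting projection does not depend on the deleted bounds, so it is unlikely to lie close to all of the deleted hyperplanes. The probability turns out to be small enough for a union bound over every $\mathcal J$.

Fix $\delta\in(0,1)$, and define the nondecreasing function

$$h(R)=\begin{cases}0&\text{if }0\le R\le\delta/(24\phi N),\\ \log_2(1/\delta)+(48\phi NR)^{2/3}&\text{otherwise.}\end{cases}$$

**LEMMA 3.1.** *Under* (R), *there is an event $\mathcal E$ of probability at least $1-\delta$ on which*

$$|\mathcal J|\le h\left(\|s_{\mathcal J}(x^{\mathcal P\setminus\mathcal J})\|\right)\tag{3.1}$$

*for every $\mathcal J\subset\mathcal P$ such that $\Omega_{\mathcal P\setminus\mathcal J}$ is nonempty.*

*Proof.* Fix $\mathcal J$ with $|\mathcal J|=q\ge1$, and condition on the $d_p$ with $p\notin\mathcal J$. These determine whether $\Omega_{\mathcal P\setminus\mathcal J}$ is nonempty and, if so, the point $x^{\mathcal P\setminus\mathcal J}$. The inequality $\|s_{\mathcal J}(x^{\mathcal P\setminus\mathcal J})\|\le R$ then says that $d_{\mathcal J}$ lies in a fixed ball of radius $R$ in $\mathbb R^q$. The conditional density of $d_{\mathcal J}$ is at most $\phi^q$, and the ball has volume at most $(2\pi e/q)^{q/2}R^q$.

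There are at most $(eN/q)^q$ sets of size $q$, and $e\sqrt{2\pi e}<12$. The probability that some set of size $q$ satisfies the inequality is therefore at most

$$\left(12\phi NR/q^{3/2}\right)^q.$$

For $R=R_q:=\delta^{1/q}q^{3/2}/(24\phi N)$, this equals $\delta2^{-q}$. Summing over $q$ shows that, with probability at least $1-\delta$,

$$R:=\|s_{\mathcal J}(x^{\mathcal P\setminus\mathcal J})\|>R_{|\mathcal J|}$$

for all nonempty $\mathcal J$ under consideration. Let $\mathcal E$ be this event.

On $\mathcal E$, a nonempty $\mathcal J$ of size $q$ has $R>R_q\ge\delta/(24\phi N)$. If $q>\log_2(1/\delta)$, then $\delta^{1/q}>1/2$, and hence $q^{3/2}<48\phi NR$. This proves (3.1). ∎

From here through section 5, we assume that (R) holds, that $\mathcal E$ occurs, and that $\Omega$ is nonempty. No further probability estimates are needed.

**THEOREM 3.2.** *For every $\mathcal W\subset\mathcal P$,*

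$$|\mathcal A\setminus\mathcal W|\le h\left(\omega\sqrt{2(L^*-v(\mathcal W))}\right),\tag{3.2}$$

$$|\mathcal W\setminus\mathcal A|\le h\left(\|s_{\mathcal W}(x^*)\|\right).\tag{3.3}$$

*Proof.* Let $\mathcal J=\mathcal A\setminus\mathcal W$ and $z=x^{\mathcal P\setminus\mathcal J}$. The point $z$ is the projection of $y$ onto a convex set containing $x^*$, and $\mathcal W\subset\mathcal P\setminus\mathcal J$. Hence

$$\tfrac12\|x^*-z\|^2\le L^*-v(\mathcal P\setminus\mathcal J)\le L^*-v(\mathcal W).$$

Since $s_{\mathcal J}(x^*)=0$, we have $\|s_{\mathcal J}(z)\|\le\omega\|z-x^*\|$. Thus (3.1) gives (3.2).

Next let $\mathcal J=\mathcal W\setminus\mathcal A$. Deleting inactive constraints does not change the solution of a strictly convex problem, so $x^{\mathcal P\setminus\mathcal J}=x^*$. Now (3.1) gives (3.3). ∎

Inequality (3.2) has a geometric reading. However one chooses $q\ge2\log_2(1/\delta)$ active constraints, deleting them lowers the optimal value by at least an absolute constant times $q^3/(\phi\omega N)^2$.

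The exponent is attained by the simplest example. If $y=0$ and the constraints are $x_j\ge d_j$, with $d_j$ uniform on $[0,1]$, then deleting the $q$ smallest bounds lowers the value by about $q^3/(6N^2)$. The theorem says that, at fixed $\|A\|$, no coupling or near dependence among the constraints can reduce this order.

When projections are computed inside an outer iteration, the previous active set is a natural prediction for the next. The following estimate allows the new point to depend on the random bounds.

**COROLLARY 3.3.** *For every $y'\in\mathbb R^n$, the active set $\mathcal A'$ at the projection $x'$ of $y'$ onto $\Omega$ satisfies*

$$|\mathcal A'\triangle\mathcal A|\le2h(\omega\|y'-y\|).$$

*Proof.* We have $\|s_{\mathcal A'}(x^*)\|\le\omega\|x^*-x'\|\le\omega\|y-y'\|$, so (3.3) bounds $|\mathcal A'\setminus\mathcal A|$.

For $\mathcal J=\mathcal A\setminus\mathcal A'$, the point $x'$ is also the projection of $y'$ onto $\Omega_{\mathcal P\setminus\mathcal J}$. Projections are firmly nonexpansive. Hence $x^*$ and $x^{\mathcal P\setminus\mathcal J}$ both lie in the ball with center $x'+(y-y')/2$ and radius $\|y-y'\|/2$. It follows that $\|s_{\mathcal J}(x^{\mathcal P\setminus\mathcal J})\|\le\omega\|y-y'\|$, and (3.1) applies. ∎

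*Remark* 3.1. Bounds $x\ge0$ can be kept exact if the other data are Gaussian. Suppose that independent $N(0,\tau^2)$ noise is added to each entry of $y$, to each side of every inequality row, and to the right side of every equation.

Translating $x$ by $\zeta$ shifts this list of data by $T\zeta$, where $T$ stacks the identity and the corresponding rows of $A$. Note that $\|T\|\le\omega$. The noise can be written as $T\zeta+\xi+\xi'$, where $\zeta$, $\xi$, and $\xi'$ are independent centered Gaussians with respective covariances

$$\frac{\tau^2}{2\omega^2}I,\qquad \frac{\tau^2}2I,\qquad \frac{\tau^2}2\left(I-\omega^{-2}TT^{\mathsf T}\right).$$

In the variable $x-\zeta$, the term $T\zeta$ disappears and the lower bounds become $-\zeta$. The dual function, the working sets, and $\mathcal A$ are unchanged. After conditioning on $\xi'$ and on the entries of $\xi$ belonging to $y$ and to the equations, (R) holds with $\phi=\omega/(\tau\sqrt\pi)$.

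## 4. Identification by SpaRSA

To apply Theorem 3.2, we express its right sides in terms of the dual gap. Let $\mathcal B$ be a set of bounds on $x$. As in [13], the relaxed dual function $L(\lambda,\mathcal B)$ is obtained by imposing only these bounds in (1.2). Let $\mathcal W(\lambda,\mathcal B)$ consist of $\mathcal B$ and the row inequalities in $\mathcal W(\lambda)$.

We have $L(\lambda,\mathcal B)\le L(\lambda)$. If $\mathcal B$ is the set of bounds attained by $x(\lambda)$, then equality holds and $\mathcal W(\lambda,\mathcal B)=\mathcal W(\lambda)$.

Every $x\in\Omega_{\mathcal W(\lambda,\mathcal B)}$ satisfies $\psi(\lambda)\le\lambda^{\mathsf T}Ax$, as one sees row by row. Consequently,

$$L(\lambda,\mathcal B)\le v(\mathcal W(\lambda,\mathcal B)),\qquad L(\lambda)\le v(\mathcal W(\lambda)).\tag{4.1}$$

Moreover, the function $\frac12\|y-x\|^2-\lambda^{\mathsf T}Ax+\psi(\lambda)$ is 1-strongly convex in $x$. Its minimum over the box is $L(\lambda)$, and its value at $x^*$ is at most $L^*$. Therefore

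$$\tfrac12\|x(\lambda)-x^*\|^2\le L^*-L(\lambda).\tag{4.2}$$

**LEMMA 4.1.** *Let $\lambda^+$ be given by* (2.1), *and suppose that $L(\lambda)$ and $L(\lambda^+)$ are at least $L^*-G$. Then $|\mathcal A\setminus\mathcal W(\lambda^+)|$ and $|\mathcal W(\lambda^+)\setminus\mathcal A|$ are each at most*

$$h\left(\alpha\|\lambda^+-\lambda\|+\omega\sqrt{2G}\right).$$

*Proof.* The first bound follows from (3.2) and (4.1).

For the second, suppose that $\lambda_i^+>0$. The optimality condition for (2.1) gives

$$l_i-(Ax(\lambda))_i=\alpha(\lambda_i^+-\lambda_i).$$

The same identity holds with $u_i$ in place of $l_i$ when $\lambda_i^+<0$. Hence the slacks at $x^*$ of the row inequalities in $\mathcal W(\lambda^+)$ have norm at most $\alpha\|\lambda^+-\lambda\|+\|A\|\,\|x(\lambda)-x^*\|$.

The bounds on $x$ in $\mathcal W(\lambda^+)$ are attained by $x(\lambda^+)$, so their slacks at $x^*$ have norm at most $\|x(\lambda^+)-x^*\|$. By (4.2),

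$$\|s_{\mathcal W(\lambda^+)}(x^*)\|\le\alpha\|\lambda^+-\lambda\|+(1+\|A\|)\sqrt{2G}.$$

Now apply (3.3). ∎

Define

$$\chi=\omega+\sqrt{\beta/\sigma},\qquad H(G)=h\left(\chi\sqrt{2G}\right).$$

The test (2.2) gives $\alpha_k\|\lambda_{k+1}-\lambda_k\|\le\sqrt{2\beta G_k/\sigma}$. Thus SpaRSA, from any starting point, satisfies

$$|\mathcal A\setminus\mathcal W(\lambda_{k+1})|\le H(G_k),\qquad|\mathcal W(\lambda_{k+1})\setminus\mathcal A|\le H(G_k).\tag{4.3}$$

**THEOREM 4.2.** *Assume* (R). *With probability at least $1-\delta$, either $\Omega$ is empty or the following holds. For every run of SpaRSA from $\lambda_1=0$, with any choice of trial parameters, and for every $k\ge1$,*

$$|\mathcal W(\lambda_{k+1})\triangle\mathcal A|\le34\left(\frac{\phi^2\chi^2N^2Q}{k}\right)^{1/3}+2\log_2\frac1\delta,\tag{4.4}$$

*where $Q$ is given by* (2.5). *Moreover, $\mathcal W(\lambda_{k+1})=\mathcal A$ whenever $G_k\le\frac12(\delta/(24\phi\chi N))^2$.*

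*Proof.* Combine (4.3) with Proposition 2.1, and note that $2(2\cdot48^2)^{1/3}<34$. The last condition gives $H(G_k)=0$. ∎

For a well scaled family and fixed SpaRSA parameters, $\chi$ is bounded and $Q=O(N)$. The right side of (4.4) is then $O(Nk^{-1/3}+\log(1/\delta))$.

Lemma 4.1 does not depend on how $\lambda$ was obtained, so a faster dual method identifies faster. With constant stepsize $1/K$ and starting point zero, $k$ iterations of FISTA produce a point $\lambda$ with $L^*-L(\lambda)\le2KD^2/(k+1)^2$ [4, Thm. 4.4].

**COROLLARY 4.3.** *Let $\lambda$ be this FISTA iterate, and let $\lambda^+$ be the step* (2.1) *with $\alpha=K$. Then*

$$|\mathcal W(\lambda^+)\triangle\mathcal A|\le2h\left(\frac{4\omega\|A\|D}{k+1}\right).$$

*For a well scaled family, this is $O(Nk^{-2/3}+\log(1/\delta))$.*

*Proof.* Put $G=2KD^2/(k+1)^2$. By (2.4), $L(\lambda^+)\ge L(\lambda)$ and $K\|\lambda^+-\lambda\|\le\sqrt{2KG}\le\omega\sqrt{2G}$. Apply Lemma 4.1. ∎

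## 5. Cholesky modifications in DASS

A good initial prediction would be of little use if the active set phase could wander far from it. We now show that this cannot happen.

A *cycle* of DASS consists of one or more SpaRSA iterations, begun with a fresh memory in (2.2), followed by an active set run. The run starts at the last SpaRSA iterate $\mu_0$, with $\mathcal B_0$ equal to the set of bounds attained by $x(\mu_0)$. It generates pairs $(\mu_t,\mathcal B_t)$ with working sets $\mathcal W_t=\mathcal W(\mu_t,\mathcal B_t)$ such that

$$\mathcal W_{t+1}\subset\mathcal W_t,\qquad L(\mu_{t+1},\mathcal B_{t+1})\ge L(\mu_t,\mathcal B_t).\tag{5.1}$$

The next cycle starts from the last $\mu_t$. For the DASA-based run [13, Alg. 7.2], conditions (5.1) follow from properties (AP1)–(AP3) of that paper. We use nothing else about the run or the switching rules.

The matrix factored by DASA is the Gram matrix of a submatrix of $A$, possibly shifted by a multiple of the identity. The rows of the submatrix are the equations and the rows in the working set. Its columns are the variables not held at a bound. A change of one element in the working set therefore requires at most one *modification* of the factor, meaning the addition or deletion of one row or column of the submatrix [8, 9].

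**THEOREM 5.1.** *Suppose that the last SpaRSA iteration of some cycle has $L^*-L_k^R\le G$. Then every working set $\mathcal W$ in the active set run of this cycle, or of any later cycle, satisfies*

$$|\mathcal A\setminus\mathcal W|\le H(G),\qquad|\mathcal W\setminus\mathcal A|\le H(G).\tag{5.2}$$

*Each of these runs requires at most $2H(G)$ modifications in total. Passing from the end of one run to the start of the next requires at most $4H(G)$.*

*Proof.* In the given cycle, (5.1) implies that

$$L(\mu_t)\ge L(\mu_t,\mathcal B_t)\ge L(\mu_0,\mathcal B_0)=L(\mu_0)\ge L^*-G.$$

The next cycle thus starts with gap at most $G$, and all its reference values are at least $L^*-G$. By induction, the hypothesis and the displayed inequalities hold in every later cycle.

In any of these cycles, (4.1) gives $v(\mathcal W_t)\ge L^*-G$, so (3.2) yields the first bound in (5.2). The second holds for $\mathcal W_0$ by (4.3), and hence for its subset $\mathcal W_t$.

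If $\mathcal W$ and $\mathcal W'$ both satisfy (5.2), then

$$|\mathcal W\setminus\mathcal W'|\le|\mathcal W\setminus\mathcal A|+|\mathcal A\setminus\mathcal W'|\le2H(G).$$

The sets within a run are nested, so this bounds the total number of changes in the run. Applying it in both directions bounds the number of changes between runs. ∎

In particular, suppose that the first cycle takes $k$ SpaRSA iterations from zero. Then we may take $G=Q/k$. After one initial factorization, every cycle needs at most

$$100\left(\phi^2\chi^2N^2Q/k\right)^{1/3}+6\log_2(1/\delta)$$

modifications. The theorem does not bound the number of cycles.

## 6. Sparse polytopes

Sparsity and row normalization bound $\|A\|$. It might appear that poor conditioning remains hidden in $D$. For a natural class of sparse polytopes, however, relaxing the bounds also controls $D$.

Let $\Omega_0$ be a nonempty polyhedron of the form (1.1) whose box is contained in $[-1,1]^n$, and let $y\in[-1,1]^n$. Suppose that each row of $A$ has 1-norm at most 1 and that each column has at most $\Delta$ nonzeros. Given $r\in(0,1/2]$, form $\Omega$ by relaxing all $N=2(m+n)$ bounds by independent amounts uniform on $[r,2r]$. Both sides of each equation are relaxed. Then $\Omega$ is nonempty, (R) holds with $\phi=1/r$, and $\|A\|^2\le\Delta$.

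Join two variables by an edge if they occur in a common row. Let dist be the distance in this graph, and define

$$\Theta=\max_{j_0}\sum_{j=1}^n(1+r/6)^{-\operatorname{dist}(j_0,j)},$$

where terms at infinite distance are zero. If the nonzeros of each row lie in $b+1$ consecutive columns, then summing a geometric series gives $\Theta\le1+12b/r$. More generally, $\Theta$ is bounded independently of $n$ when the balls of the graph obey a fixed polynomial growth bound, as in regular meshes.

**THEOREM 6.1.** *For the relaxed polytope $\Omega$, we always have $L^*\le2n$ and $D^2\le180\,\Theta n/r^2$. Consequently, with probability at least $1-\delta$, SpaRSA started at zero satisfies*

$$\frac{|\mathcal W(\lambda_{k+1})\triangle\mathcal A|}N\le c\left(\frac{\Theta}{r^4k}\right)^{1/3}+\frac{2\log_2(1/\delta)}N\qquad\text{for all }k\ge1,$$

*where $c$ depends only on $\Delta$ and the SpaRSA parameters.*

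*Proof.* Choose $x_0\in\Omega_0$. Then $L^*\le\frac12\|y-x_0\|^2\le2n$. Put $z=x_0-x^*$. Since $x^*\in[-2,2]^n$, both $\|z\|_\infty$ and $\|x^*-y\|_\infty$ are at most 3.

The optimality conditions give multipliers $\nu_p\ge0$ with

$$x^*-y=\sum_{p\in\mathcal A}\nu_pc_p.\tag{6.1}$$

The row multipliers, with the appropriate signs, form a dual solution. Hence $D^2\le\sum_p\nu_p^2$. For $p\in\mathcal A$ we have $c_p^{\mathsf T}z=s_p(x_0)\ge r$, and in particular $c_p\ne0$. The inner product of (6.1) with $z$ therefore gives

$$\sum_p\nu_p\le9n/r.\tag{6.2}$$

We localize this estimate with exponential weights, a device familiar from decay estimates for elliptic equations [1]. Fix $j_0$, let $w_j=(1+r/6)^{-\operatorname{dist}(j_0,j)}$, and let $\bar w_p$ be the minimum of $w_j$ over the support of $c_p$. That support is a clique, so on it we have $0\le w_j-\bar w_p\le r\bar w_p/6$. Since $\|c_p\|_1\le1$, it follows that

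$$\sum_jc_{pj}w_jz_j\ge\bar w_p\,c_p^{\mathsf T}z-\frac{r\bar w_p}6\|z\|_\infty\ge\frac{r\bar w_p}2,\qquad p\in\mathcal A .$$

The inner product of (6.1) with the vector $(w_jz_j)$ now yields

$$\frac r2\sum_p\nu_p\bar w_p\le9\Theta.$$

Given $p\in\mathcal A$, choose $j_0$ in the support of $c_p$. Then $\bar w_p\ge12/13$, and hence $\nu_p\le20\Theta/r$. Together with (6.2), this proves the bound on $D^2$. The last assertion follows from (2.5) and (4.4). ∎

Thus, for fixed bandwidth, $\Delta$, and $r$, a number of iterations independent of $N$ identifies any prescribed fraction less than one of the constraints, apart from the logarithmic term. The numerical values of the entries of $A$ play no further role.

## 7. Lower bounds

Both examples use $y=0$, variables $x_1,\ldots,x_N$ with independent lower bounds $d_j$ uniform on $[0,1]$, and some unbounded variables. All rows of $A$ are equations. Hence (R) holds with $\phi=1$. A zero of $\nabla L(\lambda)=l-Ax(\lambda)$ is a dual solution, and its existence shows that $\Omega$ is nonempty.

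Let $F$ be the empirical distribution function of the $d_j$, and put

$$g(\theta)=\frac1N\sum_{j=1}^N\max\{d_j,\theta\}.$$

This function is continuous and nondecreasing, and it is constant for $\theta\le0$. On $[0,1]$ it equals $\theta+\int_\theta^1(1-F(t))\,dt$.

Fix $\epsilon\in(0,1/2]$. By the Glivenko–Cantelli theorem, for all sufficiently large $N$ we have $\sup_{t\in[0,1]}|F(t)-t|\le\epsilon^2/100$ with probability at least 0.99. We work on this event. Then

$$\left|g(\theta)-\tfrac12(1+\theta^2)\right|\le\epsilon^2/100,\qquad0\le\theta\le1,\tag{7.1}$$

and

$$|\mathcal J|\ge N\epsilon/5,\qquad\text{where }\mathcal J=\{j:\epsilon/4<d_j\le\epsilon/2\}.\tag{7.2}$$

Put $\bar g=(1+\epsilon^2)/2$. By (7.1) and the intermediate value theorem, there are $\theta'$ and $\theta''$ with

$$g(\theta')=\bar g,\quad\epsilon/2<\theta'<2\epsilon,\qquad\qquad g(\theta'')+2\epsilon\theta''=\bar g,\quad0<\theta''<\epsilon/4.\tag{7.3}$$

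### 7.1. SpaRSA

**THEOREM 7.1.** *Fix the SpaRSA parameters and an integer $k\ge\alpha_{\min}$. For every sufficiently large $N$, there is a problem satisfying* (R) *with $\phi=1$, whose matrix $A$ has two rows of unit norm, for which the following holds with probability at least* 0.99. *The polyhedron is nonempty, $D^2+L^*\le3N$, and every run of SpaRSA from zero satisfies*

$$|\mathcal W(\lambda_i)\triangle\mathcal A|\ge\frac N{10}\left(\frac{\alpha_{\min}}k\right)^{1/3},\qquad1\le i\le k+1.$$

*Proof.* Let $\epsilon=\frac12(\alpha_{\min}/k)^{1/3}$. Introduce one unbounded variable $z$ and the two equations

$$\pm\sqrt{1-\epsilon^2}\,z+\frac\epsilon{\sqrt N}\sum_jx_j=\epsilon\sqrt N\,\bar g .$$

At $\lambda=(t,t)$, the minimizer in (1.2) has $z=0$ and $x_j=\max\{d_j,\theta\}$, where $\theta=2\epsilon t/\sqrt N$. Both components of $\nabla L$ equal $\epsilon\sqrt N(\bar g-g(\theta))$. Thus $\theta=\theta'$ gives a dual solution. Since $\theta'<2\epsilon\le1$, we obtain $D^2\le2N$ and $L^*\le N/2$.

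The SpaRSA iterates retain the form $(t,t)$. By (7.1), $\bar g-g(\theta)\le\bar g-g(0)\le\epsilon^2$ for every $\theta$. A step therefore satisfies

$$\theta^+=\theta+\frac{2\epsilon^2}\alpha(\bar g-g(\theta))\le\theta+\frac{2\epsilon^4}{\alpha_{\min}}.$$

During the first $k$ steps, $\theta\le2k\epsilon^4/\alpha_{\min}=\epsilon/4$. Every bound in $\mathcal J$ then belongs to the working set. None of them is active at the projection, because $\theta'>\epsilon/2$. The result follows from (7.2). ∎

### 7.2. Span methods

The preceding example uses the limit $1/\alpha_{\min}$ on the stepsize. We now allow arbitrary steps and momentum.

For problems whose rows are all equations, a *span method* is a deterministic method that knows all the data except $A$. It learns about $A$ through an oracle that returns $A^{\mathsf T}\lambda$ and $Ax(\lambda)$, from which $x(\lambda)$, $L(\lambda)$, and $\nabla L(\lambda)$ can be computed. Its first query is zero, and each later query lies in the span of the gradients already found. It may output any set of constraints, not necessarily a working set. SpaRSA and FISTA, supplied with an upper bound on $\|A\|$, are span methods.

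The example below attaches the random bounds to the chain used in classical first-order lower bounds [18].

**THEOREM 7.2.** *For every $k\ge1$ and every sufficiently large $N$, there are two problems satisfying* (R) *with $\phi=1$ and $\|A\|\le3$, differing only in one entry of $A$, for which the following holds with probability at least* 0.99. *Both are feasible with $D^2+L^*\le2N$. On at least one of them, the output $\mathcal W$ of any given span method after $k$ queries satisfies*

$$|\mathcal W\triangle\mathcal A|\ge\frac N{20}(k+1)^{-2/3}.$$

*Proof.* Let $\epsilon=\frac12(k+1)^{-2/3}$ and $\eta=(k+1)^{-1/6}$, so that $\eta^2(k+1)=1/(2\epsilon)$. Introduce unbounded variables $z_1,\ldots,z_{k+1}$. For $a\in\{0,1\}$, the equations, numbered from 0 to $k$, are

$$\frac\eta{\sqrt N}\sum_jx_j+z_1=\eta\sqrt N\,\bar g,\qquad z_{i+1}-z_i=0\quad(1\le i<k),\qquad az_{k+1}-z_k=0.$$

The $x$ block of $A$ has norm $\eta\le1$, and the $z$ block has norm at most 2. Hence $\|A\|\le3$.

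At a dual point $\mu=(\mu_0,\ldots,\mu_k)$, put $\theta=\eta\mu_0/\sqrt N$. The minimizer in (1.2) is

$$x_j=\max\{d_j,\theta\},\qquad z_i=\mu_{i-1}-\mu_i\quad(1\le i\le k),\qquad z_{k+1}=a\mu_k.$$

If $\mu$ vanishes in all coordinates from $i$ on, then $\nabla L(\mu)$ vanishes in all coordinates from $i+1$ on. By induction, the first $k$ queries have $\mu_k=0$. At such points the oracle's answers do not depend on $a$. The method therefore returns the same set for both problems.

For $a=0$, take all $\mu_i$ equal, with $\theta=\theta'$. Then $z=0$, and every equation holds by (7.3).

For $a=1$, take $\mu_i=\mu_0(1-i/(k+1))$, with $\theta=\theta''$. Then every $z_i$ equals

$$\frac{\mu_0}{k+1}=\eta\sqrt N\cdot2\epsilon\theta'',$$

and again every equation holds by (7.3).

These points are thus dual solutions. In both cases,

$$D^2\le(k+1)\mu_0^2=2\epsilon(k+1)^2\theta^2N\le8\epsilon^3(k+1)^2N=N.$$

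Also $\sum_jx_j^2\le N$ and $\|z\|^2\le\mu_0^2/(k+1)\le N$, so $L^*\le N$.

The bounds in $\mathcal J$ are inactive when $a=0$ and active when $a=1$. Any set must therefore disagree with one of the two active sets in at least $|\mathcal J|/2\ge N\epsilon/10$ places. ∎

In particular, for each span method, one of the two fixed matrices produces this many errors with probability at least 0.49.

## 8. Conclusions

The number of constraints misidentified in a polyhedral projection was estimated when the inequality bounds are independent with bounded densities. Apart from a logarithmic term, the fraction of errors after a SpaRSA step is controlled by the cube root of the reference gap per constraint. For well scaled problems, the resulting rates are $k^{-1/3}$ for SpaRSA with fixed parameters and $k^{-2/3}$ for the best deterministic span method. Both exponents are exact. The estimate is uniform over dual points, so it also bounds the number of Cholesky modifications in every subsequent cycle of DASS.

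The results concern the active set of the perturbed polyhedron, and they describe scaling rather than practical iteration counts. In particular, the constant in (2.5) is large when $\alpha_{\min}$ is small or $M$ is large. The examples of section 7 contain dense rows, and the best exponent for the banded polytopes of section 6 remains open.
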